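# A Strict Hierarchy of Dynamic Priors for Hyperparameter Optimization with a Bayesian User

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive methods for hyperparameter optimization (HPO) let a user state a prior on the location of the optimum several times during a run. Existing guarantees do not say what the repetition buys. We answer this for a Bayesian user whose model of the objective is unknown to the optimizer.

In our setting the search space $\Lambda$ is finite, the noise is Gaussian, the objective is drawn from the user's belief, and the optimizer chooses when to ask. For each location of the optimum, the user's model is a convex set of bounded functions containing zero. Let $K$ be the effective number of possible optima. Let $v_T$ be $T^{-1/2}$ plus the worst-case simple regret, after $T$ evaluations, of an optimizer that knows the belief and uses only possible optima.

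We show that random search from the sum of $M$ priors, followed by a safeguard, has simple regret $\tilde O(M^{3/2}K^{1/(2m)}v_T)$ if $m$ of the priors reflect the user's current belief up to a constant factor. The other priors may be arbitrary. Conversely, for every $M$ there are models on which every optimizer with $M$ such priors has worst-case regret $\tilde\Omega(\min\{1,K^{1/(2M)}v_T\})$. Thus, in the worst case, $M+1$ priors are polynomially more powerful than $M$, for every fixed $M$. Finally, $O(\log(|\Lambda|T)\log\log T)$ priors, each within a factor of two of the belief, suffice for cumulative regret $\tilde O(Tv_T)$.

## 1 Introduction

Practitioners often know things about a learning algorithm that an HPO method does not. The most common interface for this knowledge is a prior on the location of the optimum. It was first supplied once, before the run (Hvarfner et al., 2022; Mallik et al., 2023). Seng et al. (2025) and Fehring et al. (2025) allow further priors during the run. The method of Fehring et al., DynaBO, weights the acquisition function of Bayesian optimization (BO) by a sum of decaying priors and screens new priors with a safeguard. It outperforms its static predecessor in their experiments.

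Theory has not explained this advantage. The guarantees for DynaBO show that priors do no asymptotic harm. Its acceleration theorem takes as a hypothesis that sampling concentrates on a small region, and the resulting bound does not depend on the number of priors. It therefore remains open what a second prior achieves that a carefully chosen first one cannot, and how often a user has to intervene.

Much expertise concerns how to *interpret evaluations*. A user may know which hyperparameters matter, or in which coordinates the objective is well behaved, and still have no idea where the optimum is. This user's first prior is nearly flat, and the expertise shows only in the way later priors react to data. We ask how much of it an optimizer can recover from $M$ such reactions, without being told the user's model.

**Contributions.** For the Bayesian user of Section 4.1, and up to logarithmic factors, we prove the following. (i) A simple method, `SumPS`, comes within a factor $M^{3/2}K^{1/(2m)}$ of the benchmark $v_T$ when $m$ of its $M$ priors are informative. It knows neither the user's model nor which priors are informative. With arbitrary priors it nearly matches any chosen baseline run on a third of the budget. (ii) In the worst case over models, the factor $K^{1/(2M)}$ is necessary for every optimizer, even if all priors are within a factor of two of the user's belief. On our hard instances, the budget needed for small constant regret is $K$ with one prior, $\sqrt K$ with two, and $K^{1/M}$ with $M$. (iii) A nearly logarithmic number of priors of this accuracy suffices to match the benchmark in cumulative regret, and this number is nearly necessary.

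## 2 Hyperparameter Optimization

We maximize an unknown objective $f:\Lambda\to[-1,1]$ over a finite configuration space $\Lambda$, for example a fine grid. Let $\lambda^*$ be a maximizer and let $\Delta(x)=f(\lambda^*)-f(x)$. For a distribution $p$ on $\Lambda$, we write $f(p)$ and $\Delta(p)$ for averages under $p$.

In round $t$, the optimizer selects $\lambda_t$ and observes
$$Y_t=f(\lambda_t)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. After at most $T$ rounds it recommends a configuration $\hat\lambda$. Its *simple regret* is $\Delta(\hat\lambda)$ and its *cumulative regret* is $\sum_{t\le T}\Delta(\lambda_t)$. A *prior* is a probability distribution on $\Lambda$ supplied by the user.

Throughout, $c$ denotes a positive universal constant whose value may change from line to line.

## 3 Related Work

Three lines of work are close to ours: (1) static priors, (2) interactive HPO, and (3) learning with few rounds of adaptivity.

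**Static Priors.** Hvarfner et al. (2022) and Giroux et al. (2026) prove that prior-weighted expected improvement keeps the convergence rate of the unweighted rule. Hennig et al. (2026) prove that good initial priors on the performance of configurations reduce the budget of successive halving. In these works the user speaks once.

**Interactive HPO.** Seng et al. (2025) and Fehring et al. (2025) accept location priors at runtime. We take the setting, the summation of priors and the idea of a safeguard from the latter. Xu et al. (2024) give guarantees for an expert who accepts or rejects candidates. Thomas et al. (2026) query an expert in several rounds and find that extra rounds help when the first answer is incomplete. In our setting extra rounds help even when the first prior is exact.

**Few Rounds of Adaptivity.** Sampling from a user's current belief in every round is Thompson sampling (Russo and Van Roy, 2016). Versions with few updates are known for specific model classes (Kalkanli and Özgür, 2021; Karbasi et al., 2021), as are batched algorithms for a known model (Perchet et al., 2016; Li and Scarlett, 2022). Exponents of the form $1/M$ are familiar from noiseless search in $M$ rounds (Brânzei et al., 2020).

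We treat a general model that the optimizer never sees. To our knowledge, this gives the first matching upper and lower bounds in terms of the number of priors.

Our proofs borrow several ideas. The information inequality is due to Russo and Van Roy (2016). Conditioning on the optimum within a convex class appears in Bubeck et al. (2015), and Foster et al. (2022) connect information ratios to lower bounds. Stopping at a random time is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 4 Dynamic Priors from a Bayesian User

We first describe the user and the benchmark (Section 4.1). We then present the two parts of `SumPS`, short for summed-prior search (Sections 4.2 and 4.3).

### 4.1 User Model and Benchmark

**A1 - Model.** For each $y\in\Lambda$, the user has a closed convex set $\mathcal F_y\subseteq[-1,1]^\Lambda$. It contains the zero function, and all its members are maximized at $y$.

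Examples are the functions maximized at $y$ that lie in the unit ball of a reproducing kernel Hilbert space (RKHS), depend only on certain hyperparameters, are Lipschitz in some metric, or are unimodal along some tree. The union of the sets $\mathcal F_y$ need not be convex.

**A2 - Belief.** The pair $(f,\lambda^*)$ is drawn from a law $\mu$ that is known to the user and *compatible* with the model, meaning that $f\in\mathcal F_{\lambda^*}$ almost surely.

Every law is compatible with some model, obtained by taking closed convex hulls. The *effective number of possible optima* is
$$K=\Big(\sum_{y\in\Lambda}\sqrt{\mu(\lambda^*=y)}\Big)^2\le|\Lambda| .$$
If $\lambda^*$ is uniform on a set, then $K$ is the size of that set.

**A3 - Interaction.** The user sees all evaluations. At the start and after each evaluation, the user may also receive a private signal, such as a learning curve or a coin toss. Its law may depend arbitrarily on $(f,\lambda^*)$, the evaluations so far and the earlier signals. The optimizer decides when to request a prior. The answer is an arbitrary function of the evaluations, signals and request times so far.

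The user's *current belief* $q$ is the conditional law of $\lambda^*$ given the evaluations and signals so far. We write $q^j$ for the belief at the $j$-th request and $\pi_j$ for the answer. The prior $\pi_j$ is

- *exact* if $\pi_j=q^j$;
- *accurate* if $q^j/2\le\pi_j\le2q^j$ everywhere;
- *$C$-informative* if $\pi_j(\lambda^*)\ge q^j(\lambda^*)/C$.

The last condition concerns only the true optimum. It allows blurred priors, and priors with most of their mass in the wrong place.

**Benchmark.** Call an optimizer *confined* for a law $\mu'$ if it evaluates and recommends only configurations $y$ with $\mu'(\lambda^*=y)>0$. Define
$$V_T=\sup_{\mu'\text{ compatible}}\ \inf_{\text{confined for }\mu'}\ \mathbb E_{\mu'}\,\Delta(\hat\lambda),\qquad v_T=V_T+T^{-1/2}.$$
The optimizer in the infimum knows $\mu'$ and makes $T$ fully adaptive evaluations. So $V_T$ is what the model would guarantee if the user ran the search among the possible optima personally.

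We require confinement because a belief about the optimum does not single out configurations that are revealing but certainly suboptimal. Any minimax bound for the model that holds with every subset of $\Lambda$ as search space is a bound on $V_T$.

### 4.2 Sampling from the Sum of Priors

`SumPS` takes a number of priors $M$ and a budget $T\ge24M$. Let $n=\lfloor T/(3M)\rfloor$ and
$$P_j=\frac1j\sum_{i=1}^j\pi_i .$$

1. Request $\pi_1$ before the first evaluation.
2. For $j=1,\dots,M-1$, evaluate $n$ independent draws from $P_j$. Request $\pi_{j+1}$ just before one of these $n$ evaluations, chosen uniformly at random.

A new prior takes effect only in the next block. Old priors are kept, so a misleading prior cannot displace an informative one.

### 4.3 Safeguarding against Misleading Priors

Next, `SumPS` runs any baseline, such as vanilla BO, for $T'=\lfloor T/3\rfloor$ evaluations and records its recommendation $\lambda^{\rm base}$. It then validates candidates in brackets of geometrically growing size, in the manner of Li et al. (2018) and Katz-Samuels and Jamieson (2020). Let $L=\lceil\log_2T\rceil$ and $n_l=\lfloor T'/((L+1)2^l)\rfloor$.

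3. For each $l\in\{0,\dots,L-1\}$ with $n_l\ge1$, draw $2^l$ candidates from $P_M$ and evaluate each $n_l$ times. Add $\lambda^{\rm base}$ as a candidate and evaluate it $n_0$ times.
4. Give a candidate with $s$ evaluations the score $(\text{empirical mean})-2\sqrt{\log T/s}$. Recommend a candidate of highest score.

In total, at most $T$ evaluations are used.

## 5 Theoretical Analysis

We first bound the regret of `SumPS` and then show that its dependence on the number of priors is optimal. Afterwards we treat cumulative regret and the special case of kernel models. The proofs are in Appendix A.

### 5.1 Acceleration with Informative Priors

**Theorem 5.1 (Value of $m$ informative priors).** *Assume A1–A3 and $T\ge24M$. For $1\le m\le M$ and $C\ge1$, let $\mathcal E$ be the event that at least $m$ of the $M$ priors are $C$-informative. Then `SumPS` satisfies*
$$\mathbb E\big[\Delta(\hat\lambda)\,\mathbf 1_{\mathcal E}\big]\le c\,M^{3/2}\sqrt{C\,K^{1/m}\,\log(eK)\,\log^3T}\;\,v_T .$$

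The method does not use $m$, $C$, $K$, $\mu$ or the model, and the set of informative priors may be random. Adding $2\,\mathbb P(\mathcal E^c)$ gives a bound on $\mathbb E\Delta(\hat\lambda)$.

On a grid with $G$ values for each of $d$ hyperparameters, $K^{1/m}\le G^{d/m}$. So $m$ informative priors divide the dimension in this factor by $m$. With $M=m$ of order $\log K$ and constant $C$, only logarithmic factors separate `SumPS` from the benchmark.

**Why each prior helps.** Compare a new informative prior with the distribution that was being sampled when it was requested. If the optimum has gained a large factor in probability, the search has narrowed. This can happen only a few times before the optimum is easy to sample. Otherwise, the optimum lies in a region that was already sampled densely enough. Evaluations there no longer teach the user much, because the request came at a random time. If typical configurations in that region were still poor, the region would be a hard instance for the user as well, which would force $V_T$ to be large.

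### 5.2 Robustness to Misleading Priors

The next guarantee needs no assumption on the user.

**Proposition 5.2 (Robustness).** *Let $T\ge24M$. For every fixed $f:\Lambda\to[-1,1]$ and arbitrary priors, `SumPS` satisfies*
$$\mathbb E\,\Delta(\hat\lambda)\le\mathbb E\,\Delta(\lambda^{\rm base})+\frac{c\log T}{\sqrt T}.$$

### 5.3 Every Additional Prior Counts

The following lower bound covers all optimizers, whatever surrogate, acquisition function or rule for combining priors they use. They may adapt after every evaluation and may choose their request times adaptively.

**Theorem 5.3 (Lower bound).** *Let $M\ge1$ and $r\ge4$ be integers, and let $K=2^{rM}$. There are a space with $|\Lambda|\le K^2$ and a finite family of models satisfying A1, each with $v_T\le c\log^2K/\sqrt T$ for all $T$, such that the following holds. For every budget $T$ and every optimizer that requests at most $M$ priors:*

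*(a) If $T<K^{1/M}/16$, then for some model in the family and some user with exact priors, $\mathbb E\,\Delta(\hat\lambda)\ge1/4$.*

*(b) For some model in the family and some user with accurate priors,*
$$\mathbb E\,\Delta(\hat\lambda)\ge c\,\min\Bigg\{1,\sqrt{\frac{K^{1/M}}{T\log^3K}}\Bigg\}.$$

*In both cases A2 and A3 hold, the effective number of possible optima is $K$, and the user receives no private information about $f$.*

Here $M\le\log_2K$. Part (b) therefore matches Theorem 5.1 with $m=M$ up to logarithmic factors, for every budget $T\ge24M$. For $M=1$, it says that a single prior can leave the optimizer with the cost of exhaustive search, although the user would need only polylogarithmically many evaluations. Combining part (a) with Theorem 5.1 gives the following.

**Corollary 5.4 (Strict hierarchy).** *Fix $M\ge1$ and $\frac1{M+1}<\vartheta<\frac1M$. Consider the models of Theorem 5.3, users with exact priors, and the budget $T=\lceil K^\vartheta\rceil$. As $K\to\infty$, the worst-case expected simple regret of `SumPS` with $M+1$ priors tends to zero. That of every optimizer with $M$ priors is eventually at least $1/4$.*

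### 5.4 Cumulative Regret with Few Priors

A confined optimizer that knows the belief has worst-case expected cumulative regret at least $TV_T$, because it could recommend one of its evaluations at random. A variant of our method nearly attains this value. It lets the sampling weight that a configuration receives from the priors at most double with each new prior.

**Theorem 5.5 (Cumulative regret).** *Assume A1–A3, $T\ge24$, and that all priors are accurate. There is an optimizer, depending only on $\Lambda$ and $T$, that requests at most $c\log(|\Lambda|T)\log\log T$ priors and satisfies*
$$\mathbb E\sum_{t=1}^T\Delta(\lambda_t)\le c\,Tv_T\,\log(|\Lambda|T)\sqrt{\log(eK)\log T}\,\log\log T .$$

This number of priors is close to necessary. Apply Theorem 5.3(b) with $T=K$. Every optimizer with $M$ priors then has worst-case cumulative regret at least $cK^{1/(2M)}(\log K)^{-7/2}\,Tv_T$. A polylogarithmic ratio thus requires $M=\Omega(\log K/\log\log K)$, while Theorem 5.5 uses $O(\log K\log\log K)$ priors on these instances.

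### 5.5 Users with a Kernel Model

The lower bound is a worst case over models. If the user's knowledge is a kernel, two priors already give the rate $\tilde O(\sqrt{(1+\gamma_T)/T})$ for that kernel.

Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ with $k(x,x)\le1$. Its maximum information gain over fractional designs is
$$\gamma_T=\max_p\tfrac12\log\det\Big(I+T\sum_xp(x)\phi(x)\phi(x)^\top\Big).$$

**Proposition 5.6 (Two priors for kernel models).** *Assume A1–A3, $T\ge48$, and that $f$ lies almost surely in the unit ball of the RKHS of $k$. If $\pi_j\ge q^j/C$ everywhere for $j=1,2$, then `SumPS` with $M=2$, which does not know $k$, satisfies*
$$\mathbb E\,\Delta(\hat\lambda)\le c\sqrt{\frac{C\,\big(\gamma_T\log(eK)+\log^3T\big)}{T}} .$$

## 6 Conclusion

A single prior tells the optimizer where the user expects the optimum. A sequence of priors also lets the optimizer profit from how the user reads the data. Under A1–A3, the worst-case price of communicating through $M$ priors is a factor $K^{1/(2M)}$ in simple regret, up to logarithms. Sampling from the sum of all priors and validating at the end attains this price. This gives theoretical support to two design choices of Fehring et al. (2025): keeping old priors in a sum, and checking priors against data.

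## 7 Limitations and Future Work

The user is idealized. Informative priors must track a Bayesian posterior, and the acceleration bounds are averages over the user's belief. If the true law of $(f,\lambda^*)$ has density at most $B$ with respect to $\mu$, these bounds grow by at most the factor $B$, since regret is nonnegative. Beyond that, only Proposition 5.2 applies.

The benchmark is a worst case over a convex model, so it can be much larger than the Bayes-optimal regret of one particular belief. The optimizer chooses the request times, whereas in DynaBO the user does. Our upper bounds concern the methods defined here and not the DynaBO acquisition function. We have not optimized logarithmic factors, and we report no experiments.

## Organization of the Appendix

Appendices A.1–A.3 prove three lemmas, the last of which contains Proposition 5.2. Appendices A.4–A.7 prove Theorem 5.1, Theorem 5.3, Theorem 5.5 and Proposition 5.6, in that order.

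## A Theoretical Guarantees

Let $\mathcal G_t$ be the information consisting of the first $t$ evaluations, the signals so far, and the optimizer's random choices so far. By A3, those choices are conditionally independent of $(f,\lambda^*)$ given the evaluations and signals. Hence the posterior of $(f,\lambda^*)$ given $\mathcal G_t$ is a function of the evaluations and signals alone.

At a given time, with current belief $q$, we write
$$f_y=\mathbb E[f\mid\mathcal G_t,\lambda^*=y],\qquad g=\mathbb E[f\mid\mathcal G_t],\qquad u_y=f_y-g,$$
and we set $f_y=0$ if $q(y)=0$. By A1 and A2, $f_y\in\mathcal F_y$.

For the belief $q$ at any request, Jensen's inequality gives
$$\mathbb E\,q(\lambda^*)^{-1/2}=\mathbb E\sum_y\sqrt{q(y)}\le\sqrt K. \tag{1}$$
It also shows that the Shannon entropy of $\lambda^*$ is at most $\log K$.

### A.1 Lemma - Information at a Random Request

A *block* consists of $n$ consecutive evaluations, drawn independently from a distribution $P$ that is fixed at the start of the block. It contains one request, placed just before a uniformly chosen one of these evaluations. At any time in the block, define
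$$\eta^2=\sum_{x,y}P(x)\,q(y)\,u_y(x)^2 .$$

**Lemma A.1.** *Consider $J$ disjoint blocks of length $n$ at predetermined positions. Let $\eta_1,\dots,\eta_J$ be the values of $\eta$ at their requests. Then*
$$\sum_j\mathbb E\,\eta_j^2\le\frac{4\log K}{n},\qquad\sum_j\mathbb E\,\eta_j\le2\sqrt{\frac{J\log K}{n}} .$$

*Proof.* Condition on $\mathcal G_t$ and on $\lambda_{t+1}=x$. Since $|f(x)|\le1$, the observation $Y_{t+1}$ is sub-Gaussian with mean $g(x)$ and variance proxy $2$. Given also $\lambda^*=y$, its mean is $f_y(x)$. The Donsker–Varadhan inequality therefore gives
$$u_y(x)^2\le4\,\mathrm{KL}\big(\mathrm{law}(Y_{t+1}\mid\lambda^*=y)\,\big\|\,\mathrm{law}(Y_{t+1})\big).$$
Average over $y\sim q$ and $x\sim P$. This shows that $\eta^2$ at time $t$ is at most four times the conditional mutual information between $\lambda^*$ and $(\lambda_{t+1},Y_{t+1})$.

Let $H_t$ be the expected entropy of the belief after $t$ evaluations. A further signal can only lower the expected entropy. Hence $\mathbb E\eta^2\le4(H_t-H_{t+1})$ at time $t$.

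Within a block, $P$, the evaluations and the signals are independent of the position of that block's request. So $\mathbb E\eta_j^2$ is the average of $\mathbb E\eta^2$ over the $n$ times of block $j$. The entropy differences are nonnegative and sum to at most $\log K$, which proves the first claim. The second follows by Cauchy–Schwarz. ∎

### A.2 Lemma - Little Information Implies Little Regret

For weights $w:\Lambda\to[0,\infty)$, write $\|u\|_w^2=\sum_{x,y}w(x)w(y)u_y(x)^2$.

**Lemma A.2.** *Assume A1 and $T\ge3$. Let $f_y\in\mathcal F_y$ for all $y$, let $g:\Lambda\to[-1,1]$, and put $u_y=f_y-g$. If $w$ has total mass $\alpha\le1$, then*
$$\sum_yw(y)\,u_y(y)\le c\,v_T\big(1+\|u\|_w\sqrt{T\log T}\big). \tag{2}$$
*If $\alpha>0$ and $p=w/\alpha$, then also*
$$\sum_yw(y)\big(f_y(y)-f_y(p)\big)\le c\,v_T\big(1+\|u\|_w\sqrt{T\log T}\big). \tag{3}$$

*Proof.* Fix $\epsilon>0$ and let $B=\{y:w(y)>0,\ \epsilon\le u_y(y)<2\epsilon\}$. Suppose that $B$ is nonempty. Let $\nu$ be the normalized restriction of $w$ to $B$, and let $s=\|u\|_\nu$. We claim that
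$$\epsilon\le8v_T+512\,v_T\sqrt T\,s. \tag{4}$$
If $s>\epsilon/256$, this follows from $v_T\sqrt T\ge1$. So assume $s\le\epsilon/256$.

*Step 1: $g$ is nearly constant on a large set.* Draw $x,y$ independently from $\nu$. By Markov's inequality, with probability at least $3/4$ we have both $|u_y(x)|\le\epsilon$ and $|u_x(y)|\le\epsilon$. On this event,
$$g(x)\le f_y(x)+\epsilon\le f_y(y)+\epsilon\le g(y)+3\epsilon,$$
and the same holds with $x$ and $y$ exchanged. Hence some interval of length $6\epsilon$ contains $g(y)$ with $\nu$-probability at least $3/4$. Cutting it into twelve equal parts gives a set $B'\subseteq B$ with $\nu(B')\ge1/16$ on which $g$ varies by at most $\epsilon/2$.

*Step 2: remove revealing configurations.* Delete from $B'$ every $x$ with $\sum_y\nu(y)u_y(x)^2>32s^2$. The deleted mass is at most $1/32$, so the remaining set $S$ has $\nu(S)\ge1/32$. Let $\nu_S=\nu(\cdot\mid S)$. For every $x\in S$,
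$$\sum_y\nu_S(y)\,u_y(x)^2\le(32s)^2\le(\epsilon/8)^2. \tag{5}$$
For $x,y\in S$ we have
$$f_y(y)-f_y(x)=u_y(y)+g(y)-g(x)-u_y(x)\ge\epsilon/2-u_y(x).$$
By (5) and Markov's inequality, every $x\in S$ therefore satisfies
$$\nu_S\{y:f_y(y)-f_y(x)\ge\epsilon/4\}\ge3/4. \tag{6}$$

*Step 3: build a hard belief.* Let $\theta=\min\{1,1/(64s\sqrt T)\}$. Draw $y\sim\nu_S$, and take $y$ as the optimum and $\theta f_y$ as the objective. This law is compatible, because $\mathcal F_y$ is convex and contains zero.

Fix an optimizer confined to $S$. We change measure as in Auer et al. (2002). Let $\mathbb P$ be the joint law of $y$ and the run. Let $\mathbb Q$ be the joint law when the observations come from $\theta g$ instead, so that the run is independent of $y$. By (5),
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac{\theta^2}2\sum_{t\le T}\mathbb E_{\mathbb Q}\,u_y(\lambda_t)^2\le\frac{\theta^2T(32s)^2}{2}\le\frac18 .$$
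By Pinsker's inequality, the total variation distance is at most $1/4$.

By (6), the event $f_y(y)-f_y(\hat\lambda)\ge\epsilon/4$ has $\mathbb Q$-probability at least $3/4$, and hence $\mathbb P$-probability at least $1/2$. Thus $V_T\ge\theta\epsilon/8$, which proves (4).

*Step 4: sum over scales.* Apply (4) to the $O(\log T)$ values $\epsilon\in\{2,1,\frac12,\dots\}$ with $\epsilon\ge T^{-1/2}$, skipping empty classes. Write $\beta_\epsilon=w(B)$ and $s_\epsilon=s$. The classes are disjoint, so $\sum_\epsilon\beta_\epsilon\le1$ and $\sum_\epsilon\beta_\epsilon^2s_\epsilon^2\le\|u\|_w^2$. Every other $y$ with $w(y)>0$ has $u_y(y)<2T^{-1/2}$. Therefore
$$\sum_yw(y)u_y(y)\le2v_T+\sum_\epsilon2\epsilon\beta_\epsilon\le18v_T+1024\,v_T\sqrt T\sum_\epsilon\beta_\epsilon s_\epsilon ,$$
and Cauchy–Schwarz gives (2).

The left side of (3) minus the left side of (2) equals $-\alpha^{-1}\sum_{x,y}w(x)w(y)u_y(x)$. This is at most $\|u\|_w\le v_T\sqrt T\,\|u\|_w$, which gives (3). ∎

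### A.3 Lemma - The Safeguard

**Lemma A.3.** *Let $T\ge24$. Let $\mathbb E'$ denote expectation given $(f,\lambda^*)$ and everything before step 3 of `SumPS`. Then*
$$\mathbb E'\Delta(\hat\lambda)\le\Delta(\lambda^{\rm base})+c\log T/\sqrt T .$$
*Moreover, for every distribution $p$ and every $R$ with $p\le R\,P_M$,*
$$\mathbb E'\Delta(\hat\lambda)\le2\Delta(p)+c\sqrt{R\log^3T/T}. \tag{7}$$

*Proof.* There are at most $T$ candidates. By a Gaussian tail bound, with probability at least $1-2/T$ every empirical mean is within its penalty $2\sqrt{\log T/s}$ of the true value. On this event, every candidate $x$ with $s$ evaluations satisfies
$$\Delta(\hat\lambda)\le\Delta(x)+4\sqrt{\log T/s}.$$
The first claim follows from $n_0\ge cT/\log T$ and $\Delta\le2$. This proves Proposition 5.2.

For (7), note that $R\ge1$. By Markov's inequality, the set $\{x:\Delta(x)\le2\Delta(p)\}$ has $p$-mass at least $1/2$. So it has $P_M$-mass at least $1/(2R)$. Let $l$ be minimal with $2^l\ge2R\log T$, so that $2^l\le4R\log T$.

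If $(L+1)2^l>T'$, then $R\log^2T\ge cT$ and (7) is trivial. Otherwise bracket $l$ is run, and $n_l\ge cT/(R\log^2T)$. All its candidates miss the set with probability at most $e^{-2^l/(2R)}\le1/T$. This gives (7). ∎

### A.4 Theorem - Value of $m$ Informative Priors

*Proof of Theorem 5.1.* Let $\rho=K^{1/m}$ and $\kappa=\sqrt{\log^3T/T}$. For $2\le j\le M$, define
$$A_j=\big\{y:\ q^j(y)\le CM\rho\,P_{j-1}(y)\ \text{ and }\ q^j(y)\le C\pi_j(y)\big\}.$$
Let $w_j=q^j\mathbf 1_{A_j}$, let $\alpha_j$ be its mass, and let $p_j=w_j/\alpha_j$ when $\alpha_j>0$. These objects are determined by the information at the $j$-th request, and they are used only in the analysis. The second condition in $A_j$ gives $p_j\le(CM/\alpha_j)P_M$.

*Step 1: a dichotomy.* On $\mathcal E$, let $j_1<\dots<j_m$ be indices of $C$-informative priors. Suppose that $\lambda^*$ lies in none of the sets $A_j$. For $i\ge2$, it satisfies the second condition in $A_{j_i}$, so it violates the first. Hence
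$$q^{j_i}(\lambda^*)>CM\rho\,P_{j_i-1}(\lambda^*)\ge C\rho\,\pi_{j_{i-1}}(\lambda^*)\ge\rho\,q^{j_{i-1}}(\lambda^*).$$
Iterating gives
$$P_M(\lambda^*)\ge\frac{q^{j_m}(\lambda^*)}{CM}\ge\frac{\rho^{m-1}q^{j_1}(\lambda^*)}{CM}.$$
In this case we apply (7) to the point mass at $\lambda^*$. If instead $\lambda^*\in A_j$ for some $j$, then $\alpha_j>0$ almost surely, and we apply (7) to $p_j$. In both cases,
$$\mathbf 1_{\mathcal E}\,\mathbb E'\Delta(\hat\lambda)\le\sum_{j=2}^M\mathbf 1\{\lambda^*\in A_j\}\Big(2\Delta(p_j)+c\kappa\sqrt{\frac{CM}{\alpha_j}}\Big)+c\kappa\sqrt{\frac{CM}{\rho^{m-1}}}\sum_{j=1}^Mq^j(\lambda^*)^{-1/2}. \tag{8}$$

*Step 2: the terms with $\kappa$.* Given the information at the $j$-th request, the event $\lambda^*\in A_j$ has probability $\alpha_j$. So $\mathbb E[\mathbf 1\{\lambda^*\in A_j\}\alpha_j^{-1/2}]\le1$. Now use (1) and $K/\rho^{m-1}=\rho$. The terms with $\kappa$ in (8) have total expectation at most
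$$c\,\kappa\,M^{3/2}\sqrt{C\rho}.$$

*Step 3: the terms with $\Delta(p_j)$.* Take $f_y$ and $u_y$ at the $j$-th request. The conditional expectation of $\mathbf 1\{\lambda^*\in A_j\}\Delta(p_j)$ at that time is
$$\sum_yw_j(y)\big(f_y(y)-f_y(p_j)\big).$$
This request lies in the block that samples from $P_{j-1}$. Let $\eta_j$ be the value of $\eta$ at the request. Since $w_j(x)\le CM\rho P_{j-1}(x)$ and $w_j(y)\le q^j(y)$, we have $\|u\|_{w_j}^2\le CM\rho\,\eta_j^2$.

By (3), Lemma A.1 and $n\ge T/(6M)$,
$$\begin{aligned}\sum_{j=2}^M\mathbb E\big[\mathbf 1\{\lambda^*\in A_j\}\Delta(p_j)\big]&\le c\,v_T\Big(M+\sqrt{CM\rho\,T\log T}\,\sum_j\mathbb E\eta_j\Big)\\&\le c\,v_TM^{3/2}\sqrt{C\rho\log(eK)\log T}.\end{aligned}$$

Taking expectations in (8) and using $\kappa\le v_T\log^{3/2}T$ completes the proof. ∎

### A.5 Theorem - Lower Bound

*Proof of Theorem 5.3.* Put $b=2^r=K^{1/M}$ and $D=rM$. Let $|\Lambda|=bK$.

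**The models.** A model is specified by a set $U_0\subset\Lambda$ of size $K$ and a bijection $\varphi:U_0\to\{0,1\}^D$. For $x,y\in U_0$, let $\ell(x,y)$ be the length of the common prefix of $\varphi(x)$ and $\varphi(y)$. For $y\in U_0$, define
$$h_y(x)=\frac{\ell(x,y)}{2D}+\frac12\mathbf 1\{x=y\}\quad(x\in U_0),\qquad h_y(x)=0\quad(x\notin U_0).$$
This is a variant of LeadingOnes (see Droste et al., 2006), in coordinates that only the user knows. Set $\mathcal F_y=\{\theta h_y:0\le\theta\le1\}$ for $y\in U_0$, and $\mathcal F_y=\{0\}$ otherwise.

**The benchmark is small.** Take a compatible law whose optimum has support $S$. If $f=0$, there is no regret. Otherwise $f=\theta h_{\lambda^*}$ with $\lambda^*\in S\cap U_0$. We may assume $T\ge2D$, as the claimed bound is trivial for smaller $T$.

A confined optimizer determines $\varphi(\lambda^*)$ bit by bit. It considers the elements of $S\cap U_0$ that agree with the bits chosen so far. If they all have the same next bit, it adopts that bit. Otherwise it takes one element for each value of the bit, evaluates both $n'=\lfloor T/(2D)\rfloor$ times, and follows the higher empirical mean.

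Until the first mistake, the correct element is better by at least $\theta/(2D)$. So the expected regret is at most
$$\theta\min\big\{1,De^{-n'\theta^2/(16D^2)}\big\}\le cD\sqrt{\log D/n'} .$$
This gives $v_T\le cD^2/\sqrt T$.

**The user.** Define
$$N=\lfloor16T/b\rfloor,\qquad a=\frac1{40M\sqrt{\log(2K)}} .$$
In case (a), $N=0$ and we put $\epsilon=1$. In case (b), we put $\epsilon=\min\{1,a\sqrt{b/(16T)}\}$. In both cases $N\epsilon^2\le a^2$.

Let $\lambda^*$ be uniform on $U_0$ and let $f=\epsilon h_{\lambda^*}$. The current belief is proportional to $e^{\mathcal L(y)}$ on $U_0$, where
$$\mathcal L(y)=\sum_t\Big(\epsilon h_y(\lambda_t)Y_t-\tfrac12\epsilon^2h_y(\lambda_t)^2\Big).$$
In case (a), the user reports this belief. In case (b), the user first rounds every $\mathcal L(y)$ up to a grid of spacing $\log2$, and then exponentiates and normalizes. The grid has an independent uniform offset for each request. The resulting prior is accurate.

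We draw the *secret* $(U_0,\varphi,\lambda^*)$ uniformly and show that $\mathbb P(\hat\lambda\ne\lambda^*)\ge1/2$. The same bound then holds for some fixed $(U_0,\varphi)$. Every $x\ne\lambda^*$ has $\Delta(x)\ge\epsilon/2$, so the expected regret is at least $\epsilon/4$. Since $M\le\log_2K$, this proves both parts.

**Hits.** For $1\le j\le M$, let
$$U_j=\{x\in U_0:\ell(x,\lambda^*)\ge jr\},\qquad W_j=\{x\in U_0:\ell(x,\lambda^*)=(j-1)r\},$$
and let $W_0=\Lambda\setminus U_0$. For all $0\le j\le M$, the sets $U_j$ and $W_j$ are disjoint, $|W_j|\ge b|U_j|/2$, and $f$ is constant on $W_j$. For $j\ge1$, both sets lie in $U_{j-1}$.

*Phase $j$* is the part of the run in which exactly $j$ requests have been made. A *hit* is an evaluation that takes place in some phase $j$ and lies in $U_j$.

**Two auxiliary games.** *Game 1* changes only the priors. At the $j$-th request, $\mathcal L$ is replaced by $\tilde{\mathcal L}$, which omits the terms where both $y$ and $\lambda_t$ lie in $U_{j-1}$.

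All elements of $U_{j-1}$ share their first $(j-1)r$ bits, and no other element of $U_0$ has this prefix. Hence $\tilde{\mathcal L}$ is constant on $U_{j-1}$. Given the evaluations, it depends on the secret only through the sets $U_0$ and $U_{j-1}$, this prefix, and the restriction of $\varphi$ to $U_0\setminus U_{j-1}$.

*Game 2* is Game 1 with one more change. A hit in phase $j$ returns the value of $f$ on $W_j$, plus noise.

Let $\mathcal S$ be the event that there are at most $N$ hits and $\hat\lambda\ne\lambda^*$.

**Game 2.** Fix $j$, the noise, the grid offsets and the optimizer's randomness. Relabel the secret by a permutation of $\Lambda$ that moves only elements of $U_j\cup W_j$. We claim that the run through phase $j$ is unchanged.

For $j=0$, all observations in phase $0$ have mean zero. For $j\ge1$, the permutation acts inside $U_{j-1}$. It preserves the sets $U_0,\dots,U_{j-1}$, the string $\varphi(\lambda^*)$, and $\varphi$ outside $U_{j-1}$. So the rules that produce the first $j$ priors are unchanged. In a phase $i<j$, the mean observation is constant on $U_i\supseteq U_{j-1}$. In phase $j$, it is constant on $U_j\cup W_j$. Outside these sets the means are unchanged. This proves the claim.

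The secret is uniform. Hence, at any moment of phase $j$, given the run so far and the set $U_j\cup W_j$, the set $U_j$ is a uniformly random subset of $U_j\cup W_j$ of its given size.

Each evaluation is therefore a hit with probability at most $2/b$. Since $\lambda^*\in U_j$ for every $j$, the recommendation equals $\lambda^*$ with probability at most $2/b\le1/8$. By Markov's inequality, there are more than $N$ hits with probability at most $(2T/b)/(N+1)\le1/8$. So $\mathcal S$ has probability at least $3/4$ in Game 2.

**Game 1.** Stop both games as soon as hit number $N+1$ is selected, before its value is observed. Given the secret, the stopped games differ only in the means of at most $N$ observations, each by at most $\epsilon$. Their KL divergence is at most $N\epsilon^2/2$, so their total variation distance is at most $a/2\le1/8$. Hence $\mathcal S$ has probability at least $5/8$ in Game 1.

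**The real run.** Couple the real run with the stopped Game 1 by using the same secret, noise, offsets and optimizer randomness. The two runs agree until a prior differs.

At the $j$-th request, $\mathcal L=\tilde{\mathcal L}$ outside $U_{j-1}$. For $y\in U_{j-1}$,
$$\mathcal L(y)-\tilde{\mathcal L}(y)=\sum_{t:\ \lambda_t\in U_{j-1}}\Big(\epsilon h_y(\lambda_t)\xi_t+\epsilon^2h_y(\lambda_t)\big(h_{\lambda^*}(\lambda_t)-\tfrac12h_y(\lambda_t)\big)\Big).$$
The sum runs over the evaluations in phases $0,\dots,j-1$ of the stopped game, and we use it as a definition if the request never occurs. Each term belongs to a hit, so there are at most $N$ terms. In case (a) there are none, and the priors never differ.

In case (b), the terms with $\epsilon^2$ total at most $a^2$ in absolute value. Given the secret, the terms with $\xi_t$ form a martingale whose predictable coefficients have squares summing to at most $a^2$. Its final value is therefore sub-Gaussian with variance proxy $a^2$. The maximal inequality over at most $K$ values of $y$ shows that $\delta_j=\max_{y\in U_{j-1}}|\mathcal L(y)-\tilde{\mathcal L}(y)|$ satisfies
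$$\mathbb E\,\delta_j\le a^2+a\sqrt{2\log(2K)} .$$

The $j$-th priors can differ only if a grid point lies within $\delta_j$ of the constant value of $\tilde{\mathcal L}$ on $U_{j-1}$. The offset is independent of both quantities, so this has conditional probability at most $2\delta_j/\log2$. Summing over $j$, some prior differs with probability at most
$$\frac{2M}{\log2}\Big(a^2+a\sqrt{2\log(2K)}\Big)\le\frac18 .$$
Thus $\mathbb P(\hat\lambda\ne\lambda^*)\ge5/8-1/8=1/2$ in the real run. ∎

### A.6 Theorem - Cumulative Regret

*Proof of Theorem 5.5.* Let
$$J=\lceil\log_2(|\Lambda|T)\rceil,\qquad\zeta=v_TJ\sqrt{\log(eK)\log T}.$$
We must bound the regret by $c\,\zeta T\log\log T$. If $2J>\sqrt T$, then $\zeta\ge1/2$ and any optimizer does so. We therefore assume $2J\le\sqrt T$.

**One epoch.** An epoch starts from an incumbent $z\in\Lambda$ and has length $N=2Jn\le2T$. Set $w_0(x)=1/(|\Lambda|T)$ for all $x$, and write $|w|$ for total mass. For $j=1,\dots,J$, run a block of $n$ evaluations from
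$$Q_j=\tfrac12w_{j-1}+\big(1-\tfrac12|w_{j-1}|\big)\delta_z ,$$
where $\delta_z$ is the point mass at $z$. Let $\pi_j$ be the prior requested in this block, and put
$$w_j=\min\{\pi_j,2w_{j-1}\},\qquad A_j=\{\pi_j\le2w_{j-1}\},\qquad p_j=\pi_j(\cdot\mid A_j).$$
If $\pi_j(A_j)=0$, take $p_j=\delta_z$.

For the remaining $Jn$ rounds, run MOSS (Audibert and Bubeck, 2009) on $J$ arms. Pulling arm $j$ evaluates a fresh draw from $p_j$. The next incumbent $z'$ is the configuration evaluated in a uniformly chosen one of these rounds.

On $J$ arms with 1-sub-Gaussian rewards and horizon $H$, MOSS has expected regret at most $39\sqrt{JH}$ plus the sum of the gaps (Lattimore and Szepesvári, 2020, Theorem 9.1). Given $f$, our rewards have variance proxy $2$ and gaps at most $2$. After rescaling, the expected regret against the best arm is thus at most $cJ\sqrt n$.

**A common estimate.** Take $q^j$, $f_y$, $g$, $u_y$ and $\eta_j$ at the $j$-th request of the epoch. Let $w_j'=q^j\mathbf 1_{A_j}$. Since $\pi_j$ is accurate,
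$$w_j\le\min\{2q^j,4Q_j\},\qquad w_j'\le\min\{q^j,8Q_j\}.$$
So $\|u\|^2_{w_j}$ and $\|u\|^2_{w'_j}$ are both at most $8\eta_j^2$. By Lemma A.1 and $N\le2T$,
$$\sum_{j=1}^J\mathbb E\Big[v_T\big(1+\eta_j\sqrt{T\log T}\big)\Big]\le c\,\zeta\sqrt{T/N}. \tag{9}$$

**The new incumbent.** The optimum lies in some $A_j$. Otherwise $w_j(\lambda^*)$ would double at every step, and we would get $\pi_J(\lambda^*)>2^Jw_0(\lambda^*)\ge1$. Therefore
$$\min_j\Delta(p_j)\le\sum_j\mathbf 1\{\lambda^*\in A_j\}\Delta(p_j).$$
On the event $\lambda^*\in A_j$, accuracy gives $p_j\le4q^j(\cdot\mid A_j)$, and hence $\Delta(p_j)\le4\Delta(q^j(\cdot\mid A_j))$. Apply (3) to $w'_j$, as in Step 3 of Appendix A.4, and then use (9). This gives $\mathbb E\min_j\Delta(p_j)\le c\zeta\sqrt{T/N}$.

MOSS adds at most $c/\sqrt n\le c\zeta\sqrt{T/N}$ per round on average. So
$$\mathbb E\,\Delta(z')\le c\,\zeta\sqrt{T/N}. \tag{10}$$
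The MOSS rounds have total expected regret $Jn\,\mathbb E\Delta(z')\le c\zeta T$.

**The cost of the blocks.** Since $|w_0|=1/T$, we have $\Delta(Q_1)\le\Delta(z)+1/T$. For $j\ge1$, conditioning on the information at the $j$-th request gives
$$\mathbb E\,\Delta(Q_{j+1})=\mathbb E\,\Delta(z)+\tfrac12\,\mathbb E\sum_yw_j(y)\big(g(z)-g(y)\big).$$
Because $f_y(z)\le f_y(y)$, we have $g(z)-g(y)\le u_y(y)+|u_y(z)|$.

We bound $\sum_yw_j(y)u_y(y)$ by (2). Also $\sum_yw_j(y)|u_y(z)|\le2\eta_j$, by Cauchy–Schwarz, $w_j\le2q^j$ and $Q_j(z)\ge1/2$. By (9), the blocks therefore cost at most $N\,\mathbb E\Delta(z)+c\zeta T$ in total. The same bound, with a larger $c$, holds for the whole epoch.

**The schedule.** We use the epoch lengths of Cesa-Bianchi et al. (2013). Let $N_i$ be $T^{1-2^{-i}}$ rounded up to a multiple of $2J$, so that
$$T^{1-2^{-i}}\le N_i\le2T^{1-2^{-i}} .$$
For $i\ge\log_2\log_2T$ we have $N_i\ge T/2$. So at most $\lceil\log_2\log_2T\rceil+1$ epochs cover $T$ rounds. We stop after round $T$, which can only lower the regret.

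The first incumbent $z_1$ is arbitrary, and $N_1\Delta(z_1)\le4\sqrt T\le4\zeta T$. For $i\ge2$, (10) gives
$$N_i\,\mathbb E\Delta(z_i)\le2T^{1-2^{-i}}\cdot c\,\zeta\,T^{2^{-i}}\le c\,\zeta T .$$
Each epoch therefore has expected regret at most $c\zeta T$ and requests $J$ priors. ∎

### A.7 Proposition - Kernel Models

*Proof of Proposition 5.6.* Define
$$\Sigma=I+n\sum_x\pi_1(x)\phi(x)\phi(x)^\top,\qquad\sigma^2(y)=\phi(y)^\top\Sigma^{-1}\phi(y).$$
Using $q^1\le C\pi_1$ and $1-1/s\le\log s$, we get
$$\mathbb E\,\sigma^2(\lambda^*)\le C\,\mathbb E\sum_y\pi_1(y)\sigma^2(y)=\frac Cn\,\mathbb E\operatorname{tr}(I-\Sigma^{-1})\le\frac{2C\gamma_T}{n}.$$

At the second request, each $u_y$ has RKHS norm at most $2$. Cauchy–Schwarz in the norm given by $\Sigma$ yields
$$u_y(y)\le\sigma(y)\Big(4+n\sum_x\pi_1(x)u_y(x)^2\Big)^{1/2}.$$
Write $q$ for the belief at this request. By Cauchy–Schwarz again and Lemma A.1,
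$$\mathbb E\,\Delta(q)=\mathbb E\sum_yq(y)u_y(y)\le\sqrt{\mathbb E\,\sigma^2(\lambda^*)}\,\sqrt{4+4\log K}\le c\sqrt{\frac{C\gamma_T\log(eK)}{T}} .$$
Finally, $q\le2CP_2$. Applying (7) with $p=q$ and $R=2C$ proves the claim. ∎
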